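# Ranking by Word Mover's Distance with One Encoder: From Near-Linear to Superexponential Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Word Mover's Embedding of Wu et al. (2018) replaces the Word Mover's Distance (WMD) between documents of $L$ words in $\mathbb R^d$ by an inner product of roughly $dL$ features. We determine how well any such embedding can perform a basic task: with word vectors in the unit ball, rank every document within WMD $r$ of a query above every document at WMD at least 1. We allow any map into $\mathbb R^R$, provided that the same map encodes queries and documents, and that vectors are compared by inner product, cosine, Euclidean distance or hyperbolic distance. For large $L$, $200\ln L\le d\le 2^L$, and $R$ between a constant times $dL\ln\ln L$ and $L^L$, the best achievable $r$ is
$$\Theta\Big(\sqrt{(L+\ln R)/(L\ln L)}\Big).$$
Thus dimension $2^L$ improves on near-linear dimension by only a constant factor, and a fixed $r\le 1/10$ costs dimension $L^{\Theta(r^2L)}$. The lower bound comes from an explicit distribution of documents on which every positive-definite kernel scores the far document, on average, at least as highly as the near one.

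## 1 Introduction

Comparing two texts is a basic step in retrieval, classification and clustering. Word Mover's Distance (WMD) (Kusner et al., 2015) does this by optimally matching the word vectors of one document to those of the other. However, each comparison is a transportation problem, while most learning and search methods expect one vector per document.

Wu et al. (2018) supply such vectors with the *Word Mover's Embedding* (WME). They first define a positive-definite kernel and interpret it as a soft version of WMD. They then prove that about $dL$ random features approximate this kernel uniformly. The first step is not quantified. It is therefore unclear how much of WMD the vectors retain, and how much more could be retained with better random documents, another kernel, or a trained encoder.

In this paper, we find the limit of all such improvements for one ranking task. Call an embedding *$r$-faithful* if it always prefers a document within WMD $r$ of the query to a document at WMD at least 1. For a single encoder, the four scores named in the abstract, large $L$ and $d\ge200\ln L$, we prove the following.

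- If $r$ is a small constant times $1/\sqrt{\ln L}$, dimension $O(dL\ln\ln L)$ suffices. This is essentially the budget of WME.
- If $r$ exceeds a large constant times $1/\sqrt{\ln L}$, dimension $L^{\Omega(r^2L)}$ is necessary. For $r\le1/10$ and $d\le2^L$, the exponent is optimal up to a constant factor.

In particular, preserving just the comparisons in which two distances differ by a factor of 1000 requires dimension $L^{\Omega(L)}$. To our knowledge, no lower bound exponential in $L$ has been published for this problem.

The main ingredient is a random triple of documents. The query has random words. The near document perturbs each word slightly. The far document redraws about 98% of the words, subject to keeping certain statistics of the query. The perturbation damps the high-frequency features of any kernel. A kernel on unordered documents has few low-frequency features, and the far document can be made to agree with the query on those.

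## 2 Word Mover's Distance and Word Mover's Embedding

Words are vectors in the unit ball of $\mathbb R^d$, as in the analysis of Wu et al. Let $\mathcal X$ be the set of multisets of exactly $L$ words. A kernel is *positive definite* if all its Gram matrices are positive semidefinite. All implicit constants are absolute.

**Word Mover's Distance.** With weight $1/L$ on each word, the transportation problem has a permutation among its optimal solutions, so WMD is the metric
$$W(x,y)=\min_{\pi\in S_L}\frac1L\sum_{i=1}^L\|x_i-y_{\pi(i)}\|\in[0,2].$$

**Word Mover's Embedding.** Given $\gamma>0$ and a distribution $p$ of random documents $\omega$, let $\phi_\omega(x)=e^{-\gamma\,\mathrm{WMD}(x,\omega)}$. The Word Mover's Kernel is $\mathbb E_\omega\,\phi_\omega(x)\phi_\omega(y)$, and WME is $R^{-1/2}(\phi_{\omega_j}(x))_{j\le R}$ with independent $\omega_j\sim p$. By Theorem 1 of Wu et al., about $dL\epsilon^{-2}\log(\gamma/\epsilon)$ features give uniform additive error $\epsilon$ with constant probability.

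**Faithful embeddings.** Fix $0<r<1$. Two documents are *near* if $W\le r$ and *far* if $W\ge1$. A *score* is one of the following: the inner product, the cosine, the negative Euclidean distance, or the negative hyperbolic distance in the Poincaré ball. A map $Z:\mathcal X\to\mathbb R^R$ with values in the domain of the score is *$r$-faithful* if
$$\mathrm{score}(Z(x),Z(y))>\mathrm{score}(Z(x),Z(z))$$
whenever $y$ is near $x$ and $z$ is far from $x$.

We require no continuity, margin or bound on precision. Our lower bounds also apply to encoders that accept other lengths and weights, by restriction to $\mathcal X$. They apply to encoders that read word order as well, by fixing one order for each multiset.

## 3 Optimal Document Embedding for Ranking

In this section, we construct the hard documents, derive the lower bound on dimension, and give embeddings that match it. Proofs not given here are in the appendices. In Sections 3.1 and 3.2 we assume
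$$0<r<1,\qquad r^2\ln L\ge C_0,\qquad d\ge200\ln L,\tag{1}$$
where $C_0$ is a sufficiently large absolute constant. In particular $L\ge e^{C_0}$ is large. We write
$$\eta=L^{-r^2L/10^5}.$$

### 3.1 Documents That Mislead Every Kernel

Let $m=\lceil200\ln L\rceil\le d$. We take words from the cube $Q=\{\pm m^{-1/2}\}^m$, padded with zeros, and view each element of $\Omega=Q^L$ as a document. For $B\subseteq[m]$ and $v\in Q$, let $\chi_B(v)=\prod_{b\in B}\operatorname{sign}(v_b)$. Set
$$\rho=1-r^2/4,\qquad t=\lfloor(\ln L)/100\rfloor,\qquad T=L^{1/4},\qquad a=\lceil L/50\rceil.$$
Call $B$ *light* if $|B|\le t$ and *heavy* otherwise, and let $M$ be the number of light sets. The first $a$ positions of a document are *revealed* and the others are *hidden*. Split the hidden positions into $\lceil(L-a)/M\rceil$ *blocks* of size at most $M$.

**Partitions of $\Omega$.** Two documents lie in the same cell of $\mathcal P_0$ if they agree at the revealed positions and have the same sum $\sum_{i\in I}\chi_B(x_i)$ for every block $I$ and every light $B$.

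Next, let $\Lambda$ be the collection of multisets of $L-a$ light sets. For $\lambda\in\Lambda$, define
$$f_\lambda(x)=\sum_{(A_{a+1},\dots,A_L)}\ \prod_{i>a}\chi_{A_i}(x_i),$$
where the sum runs over the distinct arrangements of $\lambda$. Two documents lie in the same cell of $\mathcal P_\lambda$ if they agree at the revealed positions and have the same value of $f_\lambda$.

Put $p_1=\rho^{T/2}$, $p_2=\rho^{tL/100}$ and $p_0=1-|\Lambda|p_1-p_2$. Appendix A checks that $p_0\ge\rho$.

> **Algorithm 1: A query, a near document and a far document**
>
> 1. Draw $\mathbf x$ uniformly from $\Omega$.
> 2. Obtain $\mathbf y$ by flipping each of the $Lm$ signs of $\mathbf x$ independently with probability $r^2/8$.
> 3. Independently choose a partition: $\mathcal P_0$ with probability $p_0$, each $\mathcal P_\lambda$ with probability $p_1$, and the partition into singletons with probability $p_2$.
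> 4. Draw $\mathbf z$ uniformly from the cell containing $\mathbf x$.

Each of $\mathbf x,\mathbf y,\mathbf z$ is uniform on $\Omega$. The partitions $\mathcal P_0$ and $\mathcal P_\lambda$ have too few cells to keep $\mathbf z$ close to $\mathbf x$.

**Lemma 1.** *For every $x\in\Omega$, at most an $L^{-7L}$ fraction of $\Omega$ is not far from $x$. If Step 3 selects $\mathcal P_0$ or any $\mathcal P_\lambda$, then $W(\mathbf x,\mathbf z)<1$ has conditional probability at most $L^{-2L}$.*

We compare $\mathbf y$ and $\mathbf z$ in the Fourier basis. A *pattern* is a tuple $A=(A_1,\dots,A_L)$ of subsets of $[m]$, and its size is $|A|=\sum_i|A_i|$. The functions $\chi_A(x)=\prod_i\chi_{A_i}(x_i)$ form an orthonormal basis for the uniform probability measure on $\Omega$. We write $\hat g(A)$ for the coefficients of $g$.

Permute the entries of $A$ uniformly at random. Let $q_0(A)$ be the probability that every block receives entries of total size at most $t$. Let $q_1(A)$ be the probability that all heavy entries land in revealed positions.

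**Lemma 2.** *If $g:\Omega\to\mathbb R$ is invariant under reordering the words, then*
$$\|\mathbb E[g\mid\mathcal P_0]\|_2^2\ge\sum_Aq_0(A)\hat g(A)^2,\qquad\sum_{\lambda\in\Lambda}\|\mathbb E[g\mid\mathcal P_\lambda]\|_2^2\ge\sum_Aq_1(A)\hat g(A)^2.$$

**Lemma 3.** *Every pattern with $|A|\ge1$ satisfies $\rho^{|A|}\le p_0q_0(A)+p_1q_1(A)+p_2$.*

These lemmas give the central result.

**Theorem 1.** *Under (1), $\Pr[W(\mathbf x,\mathbf y)>r]\le\eta$ and $\Pr[W(\mathbf x,\mathbf z)<1]\le\eta$. Nevertheless, every positive-definite kernel $k$ on $\mathcal X$ satisfies*
$$\mathbb E\,k(\mathbf x,\mathbf y)\le\mathbb E\,k(\mathbf x,\mathbf z).$$

**Corollary 1.** *Assume (1), and let $k$ be positive definite with $k(x,x)\le1$ for all $x$. If $k(x,y)\ge k(x,z)+\alpha$ whenever $y$ is near $x$ and $z$ is far from $x$, then $\alpha\le5\eta$.*

Indeed, $|k|\le1$, so for $\alpha>0$ Theorem 1 gives $0\ge\alpha(1-2\eta)-4\eta$.

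### 3.2 Lower Bound on the Dimension

A small margin does not by itself force a large dimension, since an embedding may use arbitrarily fine differences and very unequal norms. We handle this by putting all four scores in one normal form.

**Lemma 4.** *Assume (1). Suppose that an $r$-faithful map into $\mathbb R^R$ exists and that $\nu:=R+3<1/\eta$. Then there are unit vectors $u_x\in\mathbb R^{R+2}$ and numbers $s_x\in(0,1)$, for $x\in\Omega$, such that*
$$H(x,y)=\langle u_x,u_y\rangle-s_xs_y$$
*is positive on near pairs and negative on far pairs, and $\|\mathbb E\,u_{\mathbf x}\|\le1-1/\nu$.*

If $\nu$ is small, Theorem 1 forces $H(\mathbf x,\mathbf z)$ to be almost zero. Low rank then forces the diagonal of $H$ to be almost zero too. This makes the vectors $u_x$ nearly equal, which the bound on their mean forbids.

**Theorem 2.** *Under (1), every $r$-faithful map $Z:\mathcal X\to\mathbb R^R$, for any of the four scores, has*
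$$R\ge L^{r^2L/10^6}.$$

### 3.3 Matching Embeddings

Let $L\ge2$ and $\beta=30\ln L$. For $1\le h\le L$, draw $h$ words of $x$ in order without replacement, and add independent $N(0,I/(8\beta))$ noise to each. Let $P_x$ be the density of this random document on $\mathbb R^{dh}$, and define
$$k_h(x,y)=\int\sqrt{P_x(\omega)P_y(\omega)}\,d\omega.$$
This kernel is positive definite, and $k_h(x,x)=1$.

**Lemma 5.** *Let $0<r\le1/10$, $W(x,y)\le5r/4$ and $W(x,z)\ge0.9$.*

*(a) If $r\le10^{-4}/\sqrt{\ln L}$, then $k_1(x,y)\ge0.999$ and $k_1(x,z)\le0.995$.*

*(b) For $h=\lceil3L/4\rceil$ and $\alpha=2^{-L-1}L^{-210r^2L}$, we have $k_h(x,y)\ge2\alpha$ and $k_h(x,z)\le\alpha$.*

Part (b) shows that the exponent in Corollary 1 has the right order when $r\le1/10$. Random features turn both parts into embeddings.

**Theorem 3.** *For $L\ge2$, $d\ge1$ and $0<r\le1/10$, some map is $r$-faithful for all four scores and has dimension*
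$$R=O\big(dL\ln(1/r)\cdot4^LL^{420r^2L}\big).$$
*If $r\le10^{-4}/\sqrt{\ln L}$, then $R=O(dL\ln(1/r))$ suffices.*

Fix a score, and let $r^*(R)$ be the supremum of those $r<1$ for which an $r$-faithful map into $\mathbb R^R$ exists. Theorems 2 and 3 determine it up to a constant factor.

**Theorem 4.** *There are absolute constants $C_1$ and $L_0$ such that, for $L\ge L_0$, $200\ln L\le d\le2^L$ and $C_1dL\ln\ln L\le R\le L^L$,*
$$r^*(R)=\Theta\left(\sqrt{\frac{L+\ln R}{L\ln L}}\right).$$

## 4 Consequences for WME

**Effects of $R$.** Under the assumptions of Theorem 4, the smallest ratio of far to near distance that any embedding can resolve is as follows.

| Dimension | Best ratio $1/r^*(R)$ |
|---|---|
| $C_1dL\ln\ln L\le R\le2^L$ | $\Theta(\sqrt{\ln L})$ |
| $2^L\le R\le L^L$ | $\Theta(\sqrt{L\ln L/\ln R})$ |

**Effects of the random documents.** Theorem 2 applies to every realization of WME. No choice of $\gamma$, of $p$, or of the lengths of the random documents avoids it. Neither does learning those documents or passing the features through a further network.

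**Convergence of WME.** Our results are consistent with the convergence theorem of Wu et al., which compares WME with its own kernel. That kernel satisfies $k(x,x)\le1$. Under (1), Corollary 1 therefore shows that it either misranks some near and far documents or separates them by at most $5\eta$. An additive error bound can certify all these comparisons only if $\epsilon\le L^{-\Omega(r^2L)}$.

## 5 Related Work

Two lines of work are closest to ours. The first studies the geometry of transportation distances. Khot and Naor (2006) proved that they embed poorly in $L_1$ over the Hamming cube, and Naor and Schechtman (2007) treated the plane. Andoni et al. (2008) showed that factor-$C$ sketches for $L$-point subsets of the cube need $\Omega((\log L)/C)$ bits. Andoni et al. (2015) connected sketches with Hilbert-space maps that separate near pairs from far pairs. The idea that symmetry removes low Fourier frequencies comes from Khot and Naor, who use translations by a code and obtain polynomially many documents in $L$. We use permutations of the words. Low frequencies then survive, and our partitions are designed to preserve them. This is what yields the error $L^{-\Omega(r^2L)}$.

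The second line studies embedding dimension. Bilu and Linial (2005) and Chatziafratis and Indyk (2023) give lower bounds for preserving distance comparisons in worst-case finite metrics, whereas our metric is fixed. Chamfer similarity matches words without capacity constraints. For it, Dhulipala et al. (2024) give randomized encodings with additive error $\epsilon$ in dimension roughly $L^{O(1/\epsilon^2)}$, and Jayaram et al. (2026) prove a nearly matching lower bound. These two results allow separate query and document encoders, and are polynomial in $L$ at fixed accuracy.

Several tools are borrowed. Lemma 4 adapts the centerpoint normalization of Miller et al. (1997). The trace inequality in Appendix B is standard (see Alon, 2009). The kernels $k_h$ combine Bhattacharyya kernels on sets (Kondor and Jebara, 2003) with the sum over matchings in the permanent kernel of Cuturi (2007). That kernel already leads to a margin $L^{-O(L)}$, and Lemma 5(b) supplies the dependence on $r^2$. Lemma 5(a) is a single-scale relative of standard transportation embeddings (Charikar, 2002; Andoni et al., 2008). Theorem 3 uses the sign features of Charikar (2002) and the covering argument of Wu et al.

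## 6 Conclusion

Within the ranges of Theorem 4, we have determined how well one vector per document can separate near from far documents under WMD. The best ratio stays at $\Theta(\sqrt{\ln L})$ from near-linear dimension up to $2^L$, and a constant ratio requires dimension $L^{\Omega(L)}$.

These results are asymptotic and worst-case, with large constants, so they do not predict accuracy on natural text. The lower bound does not cover separate query and document encoders. The upper bounds are existence results for one length and one pair of thresholds, and we do not claim that WME attains them.

## References

N. Alon. 2009. Perturbed identity matrices have high rank: Proof and applications. *Combinatorics, Probability and Computing*, 18.

A. Andoni, P. Indyk, and R. Krauthgamer. 2008. Earth mover distance over high-dimensional spaces. In *SODA*.

A. Andoni, R. Krauthgamer, and I. Razenshteyn. 2015. Sketching and embedding are equivalent for norms. In *STOC*.

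Y. Bilu and N. Linial. 2005. Monotone maps, sphericity and bounded second eigenvalue. *Journal of Combinatorial Theory, Series B*, 95.

M. Charikar. 2002. Similarity estimation techniques from rounding algorithms. In *STOC*.

V. Chatziafratis and P. Indyk. 2023. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-k nearest neighbors. arXiv:2312.13490.

M. Cuturi. 2007. Permanents, transportation polytopes and positive definite kernels on histograms. In *IJCAI*.

L. Dhulipala, M. Hadian, R. Jayaram, J. Lee, and V. Mirrokni. 2024. MUVERA: Multi-vector retrieval via fixed dimensional encodings. In *NeurIPS*.

R. Jayaram, H. Lin, V. Mirrokni, and D. P. Woodruff. 2026. Near-optimal dimension lower bounds for single-vector embeddings of maximum inner product similarity. arXiv:2607.20393.

S. Khot and A. Naor. 2006. Nonembeddability theorems via Fourier analysis. *Mathematische Annalen*, 334.

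R. Kondor and T. Jebara. 2003. A kernel between sets of vectors. In *ICML*.

M. Kusner, Y. Sun, N. Kolkin, and K. Weinberger. 2015. From word embeddings to document distances. In *ICML*.

G. Miller, S.-H. Teng, W. Thurston, and S. Vavasis. 1997. Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM*, 44.

A. Naor and G. Schechtman. 2007. Planar earthmover is not in $L_1$. *SIAM Journal on Computing*, 37.

R. Rado. 1946. A theorem on general measure. *Journal of the London Mathematical Society*, 21.

L. Wu, I. E.-H. Yen, K. Xu, F. Xu, A. Balakrishnan, P.-Y. Chen, P. Ravikumar, and M. J. Witbrock. 2018. Word Mover's Embedding: From Word2Vec to document embedding. In *EMNLP*. arXiv:1811.01713.

## Appendix A: Proof of Lemmas 1–3 and Theorem 1

We first record consequences of (1). Since $t\ge(\ln L)/200$,
$$\rho^t\le e^{-r^2(\ln L)/800}\le10^{-4},\qquad p_2\le L^{-r^2L/80000}=\eta^{5/4}\le1/L.\tag{2}$$
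The function $s\mapsto(em/s)^s$ increases on $(0,m]$, and $m\le201\ln L$. Hence
$$M\le(em/t)^t\le(20100e)^{(\ln L)/100}\le L^{1/8}.$$
A multiset in $\Lambda$ is specified by $M$ multiplicities, so $|\Lambda|\le(L+1)^M$. As $r^2\ge1/\ln L$ and $L$ is large,
$$|\Lambda|p_1\le\exp\Big(L^{1/8}\ln(L+1)-\frac{L^{1/4}}{8\ln L}\Big)\le\frac1L.$$
It follows that $p_0\ge1-2/L\ge\rho$.

### A.1 Proof of Lemma 1

Unit vectors with inner product $w$ are at distance $\sqrt{2(1-w)}\ge\sqrt2\,(1-\max\{w,0\})$. So if $W(x,z)<1$, there are a permutation $\pi$ and a set $J\subseteq[L]$ with
$$\sum_{i\in J}\langle x_i,z_{\pi(i)}\rangle>(1-2^{-1/2})L>0.29L.$$
For fixed $x,\pi,J$ and uniform $z$, the left side is $1/m$ times a sum of at most $Lm$ independent signs. Hoeffding's inequality bounds the probability by $e^{-0.29^2Lm/2}\le e^{-Lm/25}$. There are $L!\,2^L\le L^L$ choices of $(\pi,J)$. The fraction of $\Omega$ that is not far from $x$ is therefore at most
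$$\mu:=L^Le^{-Lm/25}\le L^{-7L}.$$

The revealed words take $2^{ma}\le2^{mL/40}$ values. The partition $\mathcal P_0$ records at most $L-a+M\le L$ further sums, each with at most $M+1\le L$ values. Each $f_\lambda$ is a sum of at most $M^L$ signs, so it takes at most $M^L+1\le L^L$ values. Each of these partitions thus has at most $2^{mL/40}L^L$ cells.

A cell $c$ contributes at most $\frac{|c|}{|\Omega|}\cdot\frac{\mu|\Omega|}{|c|}=\mu$ to the probability that $W(\mathbf x,\mathbf z)<1$. Using $\ln L\le m/200$, the total is at most
$$2^{mL/40}L^{2L}e^{-Lm/25}\le e^{-Lm/100}\le L^{-2L}.\qquad\square$$

### A.2 Proof of Lemma 2

For a set $\mathcal A$ of patterns, let $g_{\mathcal A}=\sum_{A\in\mathcal A}\hat g(A)\chi_A$. If $g_{\mathcal A}$ is constant on the cells of a partition $\mathcal P$, then $\|g_{\mathcal A}\|_2^2=\langle g,g_{\mathcal A}\rangle=\langle\mathbb E[g\mid\mathcal P],g_{\mathcal A}\rangle$. Cauchy–Schwarz gives
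$$\|\mathbb E[g\mid\mathcal P]\|_2^2\ge\sum_{A\in\mathcal A}\hat g(A)^2=\sum_A\Pr_\pi[\pi A\in\mathcal A]\,\hat g(A)^2.\tag{3}$$
The equality holds because $\hat g(\pi A)=\hat g(A)$ for all $\pi\in S_L$.

For the first claim, let $\mathcal A$ consist of the patterns of total size at most $t$ in every block. The function $g_{\mathcal A}$ equals its average over permutations within blocks. It is therefore a linear combination of products of a function of the revealed words and, for each block $I$, a factor
$$S_I(B_1,\dots,B_n)=\sum_{\substack{i_1,\dots,i_n\in I\\\text{distinct}}}\chi_{B_1}(x_{i_1})\cdots\chi_{B_n}(x_{i_n}),\qquad\sum_l|B_l|\le t.$$
For $n=0$ the factor is 1, and for $n=1$ it is recorded by $\mathcal P_0$. For $n\ge2$,
$$S_I(B_1,\dots,B_n)=S_I(B_1,\dots,B_{n-1})S_I(B_n)-\sum_{l<n}S_I(B_1,\dots,B_l\triangle B_n,\dots,B_{n-1}).$$
Every factor on the right has fewer arguments and total size at most $t$. By induction, all factors are constant on the cells of $\mathcal P_0$, and (3) gives the first claim.

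For the second, let $\mathcal A_\lambda$ consist of the patterns whose hidden entries are an arrangement of $\lambda$. By symmetry, $g_{\mathcal A_\lambda}$ is $f_\lambda$ times a function of the revealed words, so (3) applies with $\mathcal P_\lambda$. The sets $\mathcal A_\lambda$ partition the patterns with no heavy hidden entry. Summing over $\lambda$ finishes the proof. $\square$

### A.3 Proof of Lemma 3

Let $j$ be the number of heavy entries of $A$, so that $|A|\ge(t+1)j$. If $j>L/100$, then $\rho^{|A|}\le p_2$. Otherwise,
$$q_1(A)=\prod_{i=0}^{j-1}\frac{a-i}{L-i}\ge100^{-j},$$
and there are three cases.

*Case $|A|>T$.* By (2), $\rho^{|A|}\le\rho^{T/2}\rho^{tj/2}\le p_1100^{-j}\le p_1q_1(A)$.

*Case $1\le|A|\le t$.* Here $q_0(A)=1$ and $\rho^{|A|}\le\rho\le p_0$.

*Case $t<|A|\le T$.* Condition on any placement of the heavy entries in revealed positions. Two given light entries then share a block with probability at most $M/(L-j-1)\le2M/L$. There are at most $T$ nonempty entries, so some two of them share a block with probability at most $T^2M/L\le L^{-3/8}\le1/2$. If none do, every block has total size at most $t$. Hence $q_0(A)\ge100^{-j}/2$. With $j'=\max\{j,1\}$, we have $|A|\ge tj'+1$, and so
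$$\rho^{|A|}\le\rho\cdot10^{-4j'}\le p_0q_0(A).\qquad\square$$

### A.4 Proof of Theorem 1

If $F$ signs are flipped in Step 2, Cauchy–Schwarz gives $W(\mathbf x,\mathbf y)\le\sqrt{4F/(Lm)}$. This exceeds $r$ only if $F$ exceeds twice its mean $r^2Lm/8$. By the Chernoff bound, the probability of this is at most $e^{-r^2Lm/24}\le\eta$. By Lemma 1 and (2),
$$\Pr[W(\mathbf x,\mathbf z)<1]\le L^{-2L}+p_2\le2\eta^{5/4}\le\eta.$$

Factor the Gram matrix of $k$ on the finitely many multisets that occur in $\Omega$. This writes $k(x,y)$ as a finite sum of terms $g(x)g(y)$, with each $g$ invariant under reordering. It suffices to prove $\mathbb E\,g(\mathbf x)g(\mathbf y)\le\mathbb E\,g(\mathbf x)g(\mathbf z)$ for each such $g$.

All three marginals are uniform, so centering $g$ lowers both sides by $(\mathbb Eg)^2$. Assume therefore that $\mathbb Eg=0$. Independence of the flips gives
$$\mathbb E\,g(\mathbf x)g(\mathbf y)=\sum_{|A|\ge1}\rho^{|A|}\hat g(A)^2.$$
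Given the partition and the cell, $\mathbf x$ and $\mathbf z$ are independent and uniform on that cell. Thus
$$\mathbb E\,g(\mathbf x)g(\mathbf z)=p_0\|\mathbb E[g\mid\mathcal P_0]\|_2^2+p_1\sum_\lambda\|\mathbb E[g\mid\mathcal P_\lambda]\|_2^2+p_2\|g\|_2^2.$$
By Lemma 2, this is at least $\sum_A(p_0q_0(A)+p_1q_1(A)+p_2)\hat g(A)^2$. Lemma 3 completes the proof. $\square$

## Appendix B: Proof of Lemma 4 and Theorem 2

### B.1 Proof of Lemma 4

Write $Z_x=Z(x)$. Since $\Omega$ is finite, each query $x$ has a threshold $\tau_x$ strictly separating its near documents from its far documents. We define a symmetric function $G$ according to the score.

- For the inner product, threshold $\langle Z_x,Z_y\rangle$ and put $G(x,y)=2\langle Z_x,Z_y\rangle-\tau_x-\tau_y$. For the cosine, first normalize $Z$.
- For Euclidean distance, threshold $\|Z_x-Z_y\|^2$ and put $G(x,y)=\tau_x+\tau_y-2\|Z_x-Z_y\|^2$.
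- Hyperbolic distance is an increasing function of $\|Z_x-Z_y\|^2/(b_xb_y)$, where $b_x=1-\|Z_x\|^2$. Threshold this ratio, so that $\tau_x>0$, and put $G(x,y)=\sqrt{\tau_x\tau_y}\,b_xb_y-\|Z_x-Z_y\|^2$.

Nearness and farness are symmetric relations. So in each case $G$ is positive on near pairs and negative on far pairs. Expanding the squares shows that
$$G(x,y)=\langle g_x,g_y\rangle+e_x+e_y$$
for some $g_x\in\mathbb R^{R+1}$ and $e_x\in\mathbb R$.

The centerpoint theorem (Rado, 1946) states that for every finitely supported probability measure on $\mathbb R^n$, there is a point such that each closed halfspace containing it has measure at least $1/(n+1)$. Let $(g_*,e_*)$ be such a point for the law of $(g_{\mathbf x},e_{\mathbf x})$ in $\mathbb R^{R+2}$. Here $1/(n+1)=1/\nu$.

For fixed $x$, the halfspace $\{(g,e):\langle g_x,g\rangle+e_x+e\ge0\}$ contains the image of no document far from $x$. By Lemma 1, its measure is at most $L^{-7L}\le\eta<1/\nu$. It therefore misses the centerpoint, which means
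$$\sigma_x:=-(\langle g_x,g_*\rangle+e_x+e_*)>0.$$
Consequently the halfspace $\{(g,e):\langle g_*,g\rangle+e_*+e\ge0\}$ has measure zero. It also misses the centerpoint, so $\sigma_*:=-(\|g_*\|^2+2e_*)>0$.

Set $v_x=\big(g_x-g_*,\ (\sigma_*-\sigma_x)/\sqrt{\sigma_*}\big)$. Then
$$G(x,y)=\langle g_x-g_*,g_y-g_*\rangle+\sigma_*-\sigma_x-\sigma_y=\langle v_x,v_y\rangle-\frac{\sigma_x\sigma_y}{\sigma_*}.$$
Each document is near itself, so $\|v_x\|>\sigma_x/\sqrt{\sigma_*}>0$. Define
$$u_x=\frac{v_x}{\|v_x\|},\qquad s_x=\frac{\sigma_x}{\sqrt{\sigma_*}\,\|v_x\|}\in(0,1).$$
Then $H(x,y)=G(x,y)/(\|v_x\|\|v_y\|)$ has the required signs.

The map $(g_x,e_x)\mapsto v_x$ is the restriction of an invertible affine map that sends the centerpoint to 0. If $\bar u=\mathbb E\,u_{\mathbf x}$ is nonzero, it follows that $\Pr[\langle u_{\mathbf x},\bar u\rangle\le0]\ge1/\nu$. Hence $\|\bar u\|=\mathbb E\langle u_{\mathbf x},\bar u/\|\bar u\|\rangle\le1-1/\nu$. $\square$

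### B.2 Proof of Theorem 2

We show that $\nu=R+3\ge r\eta^{-1/8}/10$. We may assume $\nu<1/\eta$ and apply Lemma 4. The matrix $H$ has rank at most $\nu$ and entries in $[-2,2]$.

For every symmetric matrix $K$ on $\Omega$ of rank at most $\nu$,
$$\big(\mathbb E\,K(\mathbf x,\mathbf x)\big)^2\le\nu\,\mathbb E\,K(\mathbf x,\mathbf z)^2.\tag{4}$$
To see this, let $K_c$ be the principal submatrix on a cell $c$. Cauchy–Schwarz on its nonzero eigenvalues gives $(\operatorname{tr}K_c)^2\le\nu\|K_c\|_F^2$. Divide by $|c|^2$, average over the partition and the cell, and apply Jensen's inequality.

**Step 1: truncation.** Put $\theta=\eta^{1/4}$ and $w_x=\min\{1,\theta/s_x\}\in[\theta,1]$. Let $U=\{x:s_x<\theta\}$ and $\zeta=\Pr[\mathbf x\in U]$. Define
$$H'(x,y)=w_xw_yH(x,y)=\langle w_xu_x,w_yu_y\rangle-\min\{s_x,\theta\}\min\{s_y,\theta\}.$$
We choose the thresholds in Lemma 4 to depend only on the multiset of words. The first term is then a positive-definite kernel on multisets, extended by zero to the rest of $\mathcal X$, so Theorem 1 applies to it. The subtracted term lies in $[0,\theta^2]$ and equals $\theta^2$ when neither document is in $U$. Therefore
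$$\mathbb E\,H'(\mathbf x,\mathbf z)\ge\mathbb E\,H'(\mathbf x,\mathbf y)-2\theta^2\zeta\ge-2\eta-2\theta^2\zeta,$$
where the last step uses that $H'$ is positive on near pairs. Since $H'$ is negative on far pairs, the positive part of $H'(\mathbf x,\mathbf z)$ has mean at most $2\eta$. We obtain
$$\mathbb E\,|H'(\mathbf x,\mathbf z)|\le2\theta^2\zeta+6\theta^4.\tag{5}$$

**Step 2: $U$ is small.** Let $K(x,y)=\mathbf 1_U(x)\mathbf 1_U(y)H(x,y)$. Its diagonal is at least $1-\theta^2\ge1/2$ on $U$. Also $K(x,y)^2\le2|H'(x,y)|$, since $w=1$ on $U$. By (4) and (5),
$$\zeta^2/4\le\nu(4\theta^2\zeta+12\theta^4).$$
If $\zeta>20\nu\theta^2$, the right side would be at most $0.23\zeta^2$. Hence $\zeta\le20\nu\theta^2$.

**Step 3: the diagonal of $H$ is small.** Now (5) gives $\mathbb E|H'(\mathbf x,\mathbf z)|\le46\nu\theta^4$. As $w\ge\theta$ and $|H|\le2$, we get $\mathbb E\,H(\mathbf x,\mathbf z)^2\le92\nu\theta^2$. Applying (4) to $H$ yields
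$$\mathbb E(1-s_{\mathbf x}^2)\le10\nu\theta.$$

**Step 4: comparison on near pairs.** We have $s_xs_y\ge1-(1-s_x^2)-(1-s_y^2)$ and $\mathbb E\,H(\mathbf x,\mathbf y)\ge-2\eta$. Therefore
$$\mathbb E\langle u_{\mathbf x},u_{\mathbf y}\rangle\ge1-20\nu\theta-2\eta\ge1-21\nu\theta.$$
On the other hand, the sign flips multiply every nonconstant Fourier coefficient by a factor in $[0,\rho]$. Applying this to each coordinate of $u$ gives
$$\mathbb E\langle u_{\mathbf x},u_{\mathbf y}\rangle\le\|\bar u\|^2+\rho(1-\|\bar u\|^2)\le1-\frac{r^2}{4\nu}.$$
Together these give $\nu^2\ge r^2/(84\theta)$, so $\nu\ge r\eta^{-1/8}/10$.

Finally, $R\ge\nu/4$, and (1) implies $\eta^{-1/40}\ge40\sqrt{\ln L}\ge40/r$. Thus $R\ge\eta^{-1/10}=L^{r^2L/10^6}$. $\square$

## Appendix C: Proof of Lemma 5 and Theorems 3 and 4

### C.1 Proof of Lemma 5

Let $\mathcal I$ be the set of injections $[h]\to[L]$, and write $x_\iota=(x_{\iota(1)},\dots,x_{\iota(h)})$. Then $P_x=|\mathcal I|^{-1}\sum_\iota\varphi_{x_\iota}$, where $\varphi_v$ is the density of $N(v,I/(8\beta))$. A Gaussian integral gives $\int\sqrt{\varphi_u\varphi_v}=e^{-\beta\|u-v\|^2}$. For any orderings of $x$ and $y$,
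$$\frac1{|\mathcal I|}\sum_\iota e^{-\beta\|x_\iota-y_\iota\|^2}\le k_h(x,y)\le\frac1{|\mathcal I|}\sum_{\iota,\iota'}e^{-\beta\|x_\iota-y_{\iota'}\|^2}.\tag{6}$$
The left inequality is Cauchy–Schwarz, and the right is subadditivity of the square root. Below, $y$ is ordered by an optimal matching with $x$.

**(a)** Since $e^{-s^2}\ge1-s$ for $s\ge0$, (6) gives $k_1(x,y)\ge1-\sqrt\beta\,W(x,y)\ge0.999$.

Join a word of $x$ to a word of $z$ if their distance is below $1/2$. A matching of size $\kappa L$ in this bipartite graph implies $0.9\le W(x,z)\le\kappa/2+2(1-\kappa)$, so $\kappa\le0.8$. By König's theorem, deleting at most $0.8L$ words in total removes every edge. Let $P'_x$ and $P'_z$ be the sums of the remaining terms of $P_x$ and $P_z$. Then
$$b:=\int\min\{P_x,P_z\}\le0.8+\int\sqrt{P'_xP'_z}\le0.8+Le^{-\beta/4}\le0.9.$$
By Cauchy–Schwarz,
$$k_1(x,z)^2\le\int\min\{P_x,P_z\}\int\max\{P_x,P_z\}=b(2-b)\le0.99<0.995^2.$$

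**(b)** The optimal matching of $x$ and $y$ has total length at most $5rL/4$. Since $L-h+1>L/4$, each of its $h$ shortest edges has length at most $5r$. Their squared lengths sum to at most $5r\cdot5rL/4\le7r^2L$. A fraction $\binom Lh^{-1}\ge2^{-L}$ of the injections select exactly these edges. By (6),
$$k_h(x,y)\ge2^{-L}e^{-7\beta r^2L}=2\alpha.$$

Any $h$ disjoint pairs of words from $x$ and $z$ extend to a perfect matching at extra cost at most $2(L-h)\le L/2$. Their lengths therefore sum to at least $0.4L$, and their squared lengths to at least $0.16L$. By (6),
$$k_h(x,z)\le L^Le^{-0.16\beta L}=L^{-3.8L}.$$
This is at most $\alpha$, because $210r^2\le2.1$ and $2^{L+1}\le L^{1.5L}$. $\square$

### C.2 Proof of Theorem 3

Round every word to an $(r/8)$-net of the unit ball with at most $(17/r)^d$ points. Write $\tilde x$ for the rounded document. The set $\mathcal E$ of rounded documents has size at most $(17/r)^{dL}$, and rounding changes each distance by at most $r/4$. By Lemma 5, a kernel $k$ with unit diagonal satisfies
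$$k(\tilde x,\tilde y)\ge k(\tilde x,\tilde z)+\alpha$$
for all $y$ near $x$ and $z$ far from $x$. Here $\alpha=0.004$ in case (a), and $\alpha=2^{-L-1}L^{-210r^2L}$ in case (b).

Let $\xi_1,\dots,\xi_R$ be independent centered Gaussian vectors indexed by $\mathcal E$, each with covariance $k$. Define
$$Z(x)=R^{-1/2}\big(\operatorname{sign}\xi_j(\tilde x)\big)_{j\le R}.$$
Then $\mathbb E\langle Z(x),Z(y)\rangle=\frac2\pi\arcsin k(\tilde x,\tilde y)$. The expected near and far inner products thus differ by at least $2\alpha/\pi>\alpha/2$.

By Hoeffding's inequality, the probability that some inner product deviates from its mean by more than $\alpha/4$ is at most $2|\mathcal E|^2e^{-R\alpha^2/32}$. This is below 1 for some $R=O(\alpha^{-2}dL\ln(1/r))$, so some realization is $r$-faithful for the inner product. The vectors $Z(x)/2$ all have norm $1/2$, and on such vectors the four scores order pairs identically. $\square$

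### C.3 Proof of Theorem 4

If an $r$-faithful map into $\mathbb R^R$ exists, then either $r^2\ln L<C_0$ or Theorem 2 applies. Hence
$$r^2\le\max\Big\{\frac{C_0}{\ln L},\ \frac{10^6\ln R}{L\ln L}\Big\},$$
which is the upper bound on $r^*(R)$.

For the lower bound, note that unused coordinates can be filled with zeros. If $\ln R\le10L$, take $r=10^{-4}/\sqrt{\ln L}$. Theorem 3 needs $O(dL\ln\ln L)$ dimensions, which is at most $R$ when $C_1$ is large.

If $\ln R>10L$, take $r^2=\ln R/(840L\ln L)$. Then $1/(84\ln L)\le r^2\le1/840$ and $L^{420r^2L}=\sqrt R$. Since $d\le2^L$ and $L$ is large, the remaining factor $O(dL\ln(1/r)4^L)$ in Theorem 3 is at most $e^{5L}\le\sqrt R$.

In both cases an $r$-faithful map into $\mathbb R^R$ exists with $r^2=\Omega\big((L+\ln R)/(L\ln L)\big)$. $\square$
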